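# Free Discontinuity Regression Is Exact

Claude

*Autonomous unpublished manuscript*

### With Limit Laws and Confidence Sets for Unknown Jump Surfaces

**Abstract.** Free Discontinuity Regression (FDR) estimates a regression surface and its jumps by solving a convex relaxation of the Mumford–Shah problem. This relaxation can have a gap, and no rate or limit distribution has been available for the jump set it returns. We consider surfaces that jump along closed $C^2$ hypersurfaces in any dimension $d\ge2$, observed at random locations with correlated noise. We prove that the relaxation is exact with probability tending to one: its solution is unique and binary, and it yields the global Mumford–Shah minimizer. The estimated jump set is smooth and has the correct topology. This holds even at resolutions finer than the sample spacing, where the pointwise noise diverges. For independent observations and suitable tuning, the jump set fluctuates as an explicit Matérn field when $d\le4$. Re-solving the program on half-samples gives asymptotically exact confidence sets for the whole jump surface in every dimension. In the plane their width can come within an arbitrarily small power of the minimax rate $n^{-2/3}$.

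## 1 Introduction

The edge of an internet shutdown, a tipping frontier and an undisclosed eligibility rule are all jump sets of regression functions. A researcher who estimates such a set needs to know how many pieces it has and how far the estimate may be from the truth.

Gunsilius and Van Dijcke (2023) proposed FDR for this problem. They start from the functional of Mumford and Shah (1989) and replace it by the convex lifting of Alberti et al. (2003) and Pock et al. (2009). Their theory covers identification as the fidelity weight diverges, and $\Gamma$-convergence of the empirical problem. It leaves two questions open.

The first is whether the convex program solves the original problem. They observe that their numerical solutions are indicator functions, as exactness requires. The lifting is tight in one dimension (Chambolle, 2001), but Carioni and Patrini (2026) have shown that it has a gap at a planar crack tip. The second question is inference. The subsampling bands used with FDR presuppose a nondegenerate limit law, and none is known.

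We answer both questions for smooth jump sets. Theorem 1 shows that the relaxation is exact with high probability and recovers the geometry of the jump set. Theorem 2 gives the limit law of the jump locations, and Theorem 3 gives simultaneous confidence sets. Proposition 1 shows that the jump sizes behave differently: their error is dominated by bias.

The closest result on exactness is due to Morini (2002). He calibrates noiseless, piecewise Lipschitz data that jump across a $C^{2,\alpha}$ hypersurface. The minimizer then jumps on that same hypersurface, so the candidate is known in advance. In our setting the data field has no jump, the optimal interface is a random free boundary, and the noise need not be small at any point. We write the noise as the divergence of a small field tangent to the jump set. This makes it possible to find the free boundary by a fixed point argument and to absorb the noise into a calibration.

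Our results connect to several other literatures; Table 1 gives a comparison. Bonacini and Morini (2015) show that strictly stable regular critical points are local Mumford–Shah minimizers. De Castro et al. (2023) prove support recovery for total variation regularization under small noise. Certifying a random optimizer that differs from the truth is familiar from semidefinite programming (Bandeira et al., 2017).

Rates for jump sets are studied by Korostelev and Tsybakov (1993) and Henneuse (2024). For a single planar curve, Bengs et al. (2019) construct confidence bands from kernel differences, and Lee and Wang (2021) obtain a pointwise limit law under shrinking jumps. Seo and Linton (2007) use smoothing to obtain normality in parametric threshold regression. Bootstrapping a Hausdorff distance follows work on density level sets by Chen et al. (2017).

**Table 1: Guarantees for jump set estimation**

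| | Dimension | Noisy data | Relaxation proved exact | Limit law for location | Simultaneous coverage proved |
|---|---|---|---|---|---|
| This paper | any | ✓ | ✓ | ✓ ($d\le4$) | ✓ |
| Gunsilius and Van Dijcke (2023) | any | ✓ | × | × | × |
| Morini (2002) | any | × | ✓ | n/a | n/a |
| Bengs et al. (2019) | 2 | ✓ | n/a | ✓ | ✓ |
| Lee and Wang (2021) | 2 | ✓ | n/a | shrinking jump | × |

## 2 Free Discontinuity Regression

### 2.1 Regression framework

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n .$$

**Assumption 1.** The jump set $S_f\subset\mathcal X$ is a compact embedded $C^2$ hypersurface without boundary, not necessarily connected. The function $f$ is bounded, and locally Lipschitz with bounded gradient on $\mathcal X\setminus S_f$. Its traces $f^+>f^-$ satisfy $\tau:=f^+-f^-\ge c>0$.

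We write $\mathbf n_f$ for the unit normal pointing to the side of $f^+$.

**Assumption 2.** The $X_i$ are i.i.d. with a Lipschitz density $f_X$ that is bounded away from zero on $\mathcal X$. For some $\bar\sigma<\infty$ and all $t\in\mathbb R^n$,
$$\mathbb E\big[\exp(\textstyle\sum_it_i\varepsilon_i)\,\big|\,X_1,\dots,X_n\big]\le\exp(\bar\sigma^2|t|^2/2).$$

The errors may be correlated and heteroskedastic. For example, they may be conditionally Gaussian with any covariance matrix of bounded operator norm.

### 2.2 The estimator and its convexification

Let $K$ be a smooth radial probability density supported in the unit ball, and put $K_r=r^{-d}K(\cdot/r)$. Its one-dimensional marginal $k$ satisfies $k(0)>0$. The empirical Mumford–Shah functional on $SBV(\mathcal X)$ is
$$\mathrm{MS}(u)=\int_{\mathcal X}g(x,u)\,dx+\int_{\mathcal X}|\nabla u|^2dx+\nu\mathscr H^{d-1}(S_u),\qquad g(x,t)=\frac\lambda n\sum_{i=1}^nK_r(x-X_i)(t-Y_i)^2. \tag{1}$$

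Let $\mathcal C$ consist of the functions $v:\mathcal X\times\mathbb R\to[0,1]$ of finite total variation that equal $1$ for $t<-t_0$ and $0$ for $t>t_0$, for some $t_0$. Let $\mathcal K$ consist of the continuous fields $p=(p^x,p^t)$ on $\overline{\mathcal X}\times\mathbb R$ with
$$p^t\ge\tfrac14|p^x|^2-g,\qquad\Big|\int_{t_1}^{t_2}p^x(x,t)\,dt\Big|\le\nu\quad\text{for all }x,t_1,t_2 .$$

**Definition 1.** The FDR estimator is the level function $u_v(x)=\sup\{t:v(x,t)>1/2\}$ of a solution of
$$\min_{v\in\mathcal C}E(v),\qquad E(v)=\sup_{p\in\mathcal K}\int p\cdot Dv. \tag{2}$$

This version differs from that of Gunsilius and Van Dijcke in three ways. We spread observations with a smooth kernel of width $r$, where they use cells of width $1/N$. We give the roughness penalty unit weight. We also solve (2) in the continuum.

## 3 Statistical Properties

Notation for the proofs is collected in Appendix A, and the proofs are in Appendix B.

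### 3.1 Exactness of the Relaxation and Recovery of the Jump Set

**Assumption 3.** The weight $\nu>0$ is fixed. For some $\gamma>0$, the sequences $\lambda=\lambda_n$ and $r=r_n$ satisfy
$$n^\gamma\le\lambda\le n^{-\gamma}\min\{1/r,\ n^2r^{2d-1}\}.$$

When $nr^d\ge1$, the upper bound is the condition $\lambda=o(N)$ of Gunsilius and Van Dijcke with a polynomial margin. The assumption also allows $r$ to approach $n^{-2/(2d-1)}$. Most balls of radius $r$ then contain no observation.

Four scales govern the estimator:
$$b=\lambda^{-1/2},\qquad\ell=(r/\lambda)^{1/2},\qquad\iota=r/\ell,\qquad\eta=(nr^{d-1}\ell)^{-1/2}.$$
The surface is smoothed over distance $b$, and the jump set over distance $\ell$. The number $\eta$ is the noise level of an average over a needle of length $\ell$ and thickness $r$. Assumption 3 gives $b,\iota,\eta\le n^{-\gamma/4}$.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\kappa>0$. For all large $n$, the following hold with probability at least $1-n^{-2}$.*

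*(i) (Exactness) Problem (2) has exactly one solution. It is $\mathbb 1_{\hat u}=\mathbb 1\{t<\hat u(x)\}$, where $\hat u$ is the unique global minimizer of (1).*

*(ii) (Recovery) The jump set of $\hat u$ is a smooth hypersurface of the form*
$$\hat S=\{z+\hat h(z)\mathbf n_f(z):z\in S_f\},\qquad\sup|\hat h|\le n^\kappa r(b+\eta).$$
*The jump $\hat\tau(z)$ of $\hat u$ at the point above $z$ satisfies $\sup|\hat\tau-\tau|\le Cb$. Moreover, $|\hat u-f|\le Cb$ at distance at least $r$ from $S_f$.*

*(iii) (Stability) Every $v\in\mathcal C$ of finite energy satisfies*
$$E(v)-\min E\ge c\lambda\int_{\mathcal X}\min\{\operatorname{dist}(x,\hat S)/r,1\}\,\min\{(u_v-\hat u)^2,1\}\,dx .$$

The constants depend on $S_f$ only through lower bounds on its reach and its distance to $\partial\mathcal X$. By (i), the choice of the level $1/2$ is immaterial. By (ii), the number, topology and nesting of the components of $S_f$ are recovered without thresholding a gradient.

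In the plane, take a small $\beta>0$ and
$$r=n^{-2/3+2\beta},\qquad\lambda=n^{3\beta}. \tag{3}$$
The Hausdorff error is then $O(n^{-2/3+5\beta/4+\kappa})$. The minimax exponent for curves of bounded curvature is $2/3$ (Korostelev and Tsybakov, 1993).

### 3.2 Limit Distributions of Jump Locations and Sizes

Define
$$\rho_n=r\,(nr^d)^{-1/2}\,\iota^{\min(d-1,4)/2}.$$

**Assumption 4.** The pairs $(X_i,Y_i)$ are i.i.d., and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ is continuous and positive. The tuning satisfies $r(b+\eta^2)\le n^{-\gamma}\rho_n$.

The last condition makes the bias and the second-order terms smaller than the standard error. For small $\gamma$ it holds under (3). In any dimension, Assumption 3 and this condition hold for $r=n^{-(1-3\beta)/d}$ and $\lambda=n^{-2\beta}/r$, with $\beta$ and then $\gamma$ small.

**Theorem 2.** *Let Assumptions 1–4 hold with $d\in\{2,3,4\}$. Fix $z_0\in S_f$ and identify its tangent space with $\mathbb R^{d-1}$. Let $z_n(w)$ be the point of $S_f$ nearest to $z_0+\ell w$. The finite-dimensional distributions of $w\mapsto\hat h(z_n(w))/\rho_n$ converge to those of the stationary Gaussian solution $\mathbb H$ of*
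$$\big(-\nu\Delta+2k(0)f_X\tau^2\big)\mathbb H=\tau\|k\|_2\sqrt{f_X(4\sigma^2+\tau^2)}\;\mathbb W .$$
*Here $\mathbb W$ is white noise on $\mathbb R^{d-1}$, and $f_X,\tau,\sigma$ are evaluated at $z_0$.*

This is a Matérn field of smoothness $(5-d)/2$ (cf. Whittle, 1954). In the plane, with $\mu^2=2k(0)f_X\tau^2/\nu$, its covariance is
$$\frac{\tau^2\|k\|_2^2f_X(4\sigma^2+\tau^2)}{4\mu^3\nu^2}\,(1+\mu|w|)e^{-\mu|w|}.$$
The summand $\tau^2$ comes from the random design and remains when there is no noise.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $f$ be $C^1$ up to $S_f$ from both sides. Then*
$$\sup_{S_f}\Big|\sqrt\lambda\,(\hat\tau-\tau)-\frac{\partial_{\mathbf n_f}f^++\partial_{\mathbf n_f}f^-}{\sqrt{f_X}}\Big|\to0\quad\text{in probability}.$$

Wherever the two normal slopes do not cancel, no rescaling of $\hat\tau-\tau$ has a nondegenerate limit. In this regime, inference on $\tau$ therefore needs a bias correction or a second fit on the estimated regions.

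### 3.3 Uncertainty Quantification

Draw independent weights $M_i$, equal to $0$ or $2$ with equal probability. Multiply the $i$th term of $g$ by $M_i$ and solve (2) again, with the same $\lambda,\nu,r$. Call the resulting jump set $\hat S^*$. Let $\hat q$ be the $(1-\alpha)$-quantile of the Hausdorff distance $d_H(\hat S^*,\hat S)$ given the data. Any convention may be used when a solution is not unique.

**Theorem 3.** *Let Assumptions 1–4 hold, in any dimension $d\ge2$. For every $\alpha\in(0,1)$,*
$$P\big(d_H(\hat S,S_f)\le\hat q\big)\to1-\alpha,\qquad\hat q=O_P(\rho_n\log n).$$

The procedure needs no estimate of the density, the noise variance, the curvature or the convergence rate. Under (3), the radius is $O_P(n^{-2/3+5\beta/4}\log n)$.

## 4 Conclusion

For smooth jump sets, three facts support the use of FDR.

1. *Exactness.* With high probability, convexification does not change the estimator.
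2. *Geometry.* The estimated jump set is a smooth copy of the true one.
3. *Inference.* Half-sampling quantifies its location error with asymptotically exact coverage.

**Outlook.** The results do not cover junctions, free ends, jump sets that meet $\partial\mathcal X$, or the finite-difference version of (2). We do not claim optimal rates for $d\ge3$. Theorems 2 and 3 use independence, although the linear expansion behind them, Lemma 4, does not.

## Appendix A: Mathematical Notation and Definitions

**Constants.** We take $n$ large and may assume $\kappa\le\gamma/16$. Put
$$\omega=n^\kappa(b+\eta),\qquad H=n^{-\gamma/8}/\ell .$$
We write $A\lesssim B$ if $A\le Cn^{C'\theta}B$, where $C'$ depends only on $d$. The Hölder exponent $\theta\in(0,1/4)$ is fixed so small that all such factors below are at most $n^{\kappa/2}$.

The symbol $\mathfrak o$ denotes any quantity bounded uniformly by $n^{-c}$ for some $c>0$. Thus $b,\iota,\eta,\omega$ and $\ell H$ are $\mathfrak o$, even after multiplication by these factors. We often use
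$$\lambda\ell=\iota,\qquad\lambda r=\iota^2,\qquad\lambda\ell^2=r,\qquad n^{-1}\le r\le\ell\le b^2 .$$

Let $\|F\|_*=\|F\|_\infty+r^\theta[F]_\theta$, with the Hölder seminorm taken separately on each side of a cut. This norm is submultiplicative and is at most $C(\|F\|_\infty+r\|\nabla F\|_\infty)$.

**Coordinates.** Mollify the signed distance to $S_f$ at scale $\ell$, and let $\Gamma$ be the zero set of the result. Then $\Gamma$ is smooth, its reach is bounded below, and it lies within $C\ell^2=Crb^2$ of $S_f$. Its normal $\mathbf n$ is within $C\ell$ of $\mathbf n_f$. Its shape operator $\Pi=D\mathbf n$ satisfies $|\nabla^j\Pi|\le C_j\ell^{-j}$.

For a small constant $a_1$, write $x=z+a\mathbf n(z)$ with $z\in\Gamma$ on the *tube* $\{|a|<8a_1\}$. Extend $f$ from each side of $S_f$ to Lipschitz functions $f^\pm$ on the tube. Let $f_\Gamma$ equal $f^\pm$ where $\pm a>0$, and $f$ off the tube. On $\Gamma$ put $\tau=f^+-f^-$ and $\bar f=(f^++f^-)/2$. Fix a cutoff $\chi(a)$ that equals $1$ for $|a|\le a_1$ and is supported in the *collar* $\{|a|<2a_1\}$.

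Let $J=\det(I+a\Pi)$. For tangent fields $\Xi(\cdot,a)$ on $\Gamma$, the field $\Xi^\sharp=J^{-1}(I+a\Pi)\Xi$ satisfies
$$\Xi^\sharp\cdot\mathbf n=0,\qquad\operatorname{div}\Xi^\sharp=J^{-1}\operatorname{div}_\Gamma\Xi. \tag{4}$$
For a function $h$ on $\Gamma$, put $e=a-h(z)$, $\Sigma_h=\{e=0\}$ and $\mathbf n_h=\nabla e/|\nabla e|$. Brackets denote differences: $[F]=F^+-F^-$.

**Lemma 1.** *Let $\mathcal M$ be $\Gamma$, or $\mathcal X$ cut along $\Sigma_h$ with $\|h\|_{C^{1,\theta}}$ small. Let $r\le\beta\le1$ and $c\le\beta^2V\le C$. Suppose that $w\in H^1(\mathcal M)$ satisfies*
$$\int_{\mathcal M}(\nabla w\cdot\nabla\zeta+Vw\zeta)=\int_{\mathcal M}(Q\cdot\nabla\zeta+q\zeta)+\int_{\partial\mathcal M}q_\partial\zeta\quad\text{for all }\zeta\in H^1(\mathcal M).$$
*Then*
$$\|w\|_\infty\le C\beta\big(\|Q\|_\infty+\beta\|q\|_\infty+\|q_\partial\|_\infty\big),\qquad\|\nabla w\|_*\lesssim\|Q\|_*+\beta\|q\|_\infty+\|q_\partial\|_* .$$

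*Proof.* Rescale so that $\beta=1$. Testing with $w\exp(-c'|x-x_0|)$, for small $c'$, bounds the $L^2$ norm of $w$ on each unit ball by the sup norms of the data. Now apply the standard local $L^\infty$ and $C^{1,\theta}$ estimates for conormal problems (Gilbarg and Trudinger, 2001, Ch. 8; Lieberman, 2013). Changing the scale of the Hölder seminorm from $\beta$ to $r$ costs at most $n^\theta$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Steps 1–3 construct a critical point of (1). Steps 4–7 calibrate it.

#### Step 1: The noise in divergence form

Put $m=n^{-1}\sum_iK_r(\cdot-X_i)$ and $y=n^{-1}\sum_iY_iK_r(\cdot-X_i)$. The term $g(x,0)$ adds the same constant to all energies. We drop it, so that $g=\lambda(mt^2-2yt)$.

Let $\bar m,\bar y$ be the expectations of $m,y$, and put $N_0=m-\bar m$ and $N_1=y-\bar y$. We have $c\le\bar m\le C$ and $|\nabla\bar m|+|\nabla\bar y|\le C/r$. In the tube, $|\nabla\bar m|\le C$. Also,
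$$|\bar y-\bar mf_\Gamma|\le Cr\quad\text{off }\{|a|\le3r/2\}. \tag{5}$$
In a ball of radius $6r$ about $z\in\Gamma$, the set $S_f$ lies within $C(\ell^2+r^2)\le Crb^2$ of the tangent plane. Hence, for $|a|\le5r$,
$$\bar y-\bar f\bar m=f_X\tau\int_0^{a/r}k+O(b^2),\qquad r\,\partial_a\bar y=f_X\tau\,k(a/r)+O(b^2), \tag{6}$$
where $f_X,\tau,\bar f$ are evaluated at $z$.

**Lemma 2.** *With probability at least $1-n^{-2}$, we have $\max_i|Y_i|\le\log n$, and each $N\in\{N_0,N_1\}$ has the following properties.*

*(i) $\|N\|_*\lesssim\eta/\iota$.*

*(ii) $N=\operatorname{div}\xi^\circ+q^\circ$ on $\mathcal X$, where $\xi^\circ$ is smooth and tangent to $\partial\mathcal X$, and $\|\xi^\circ\|_*+\|q^\circ\|_\infty\lesssim\ell\eta$.*

*(iii) $JN=\operatorname{div}_\Gamma\Xi+q^\Gamma$ on the tube, with $\Xi$ smooth. The derivatives of order $j\le2$ of $\Xi/\ell$ and $q^\Gamma$ are $\lesssim\eta r^{-j}$.*

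*Proof.* For a bounded function $F$, the averages of $F(X_i)$ and $F(X_i)Y_i$ deviate from their means by
$$\lesssim n^{-1/2}\|F\|_2+n^{-1}\|F\|_\infty , \tag{7}$$
except with probability smaller than any fixed power of $1/n$. This follows from Bernstein's inequality for the sums of $F(X_i)$, $F(X_i)f(X_i)$ and $F(X_i)^2$, together with Assumption 2. That assumption also gives the bound on $\max|Y_i|$. On this event all fields below have Hölder constants polynomial in $n$, so a union bound over a net makes (7) uniform.

For (i), take $F=K_r(x-\cdot)$ and its gradient, and use $(nr^d)^{-1}=\eta^2/\iota$.

For (ii) and (iii), note that (7) is $\lesssim\ell\eta$ whenever
$$\|F\|_\infty\lesssim r^{1-d},\qquad\|F\|_2^2\lesssim r^{1-d}\ell. \tag{8}$$

For (ii), solve $\Delta w-w=N$ on $\mathcal X$ with Neumann conditions, and take $\xi^\circ=\nabla w$ and $q^\circ=-w$. The Green function and its gradient are $O(|x-x'|^{1-d})$. The corresponding functions $F$ are therefore $O((r+|x-\cdot|)^{1-d})$ and satisfy (8). The Hölder bound follows by interpolation with $\|w\|_{C^{1,1/2}}\le C\|N\|_\infty$.

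For (iii), cover $\Gamma$ by graph charts of fixed size, with a partition of unity $\chi^{(j)}$. Let $E_j$ be the first coordinate field of chart $j$. In that chart put
$$Q_j(z,a)=\int_0^\ell(1-s/\ell)\,(JN)(z_1-s,z_2,\dots,z_{d-1},a)\,ds .$$
Then $\partial_{z_1}Q_j=JN-q_j$, where $q_j$ is the average of $JN$ over the same segment. So we may take
$$\Xi=\sum_j\chi^{(j)}Q_jE_j,\qquad q^\Gamma=\sum_j\big(\chi^{(j)}q_j-Q_j\operatorname{div}_\Gamma(\chi^{(j)}E_j)\big).$$
The segment meets any ball of radius $r$ in length $O(r)$, and its $r$-neighborhood has volume $O(r^{d-1}\ell)$. Hence $Q_j$ and $\ell q_j$ correspond to functions satisfying (8). Each derivative costs at most $C/r$. ∎

The rest of the proof is deterministic and takes place on this event.

#### Step 2: The surface for a given interface

Let
$$\mathcal B=\{h\in C^{2,\theta}(\Gamma):\ \|h\|_\infty+\ell\|\nabla h\|_*\le r\omega,\ \ \|\nabla^2h\|_*\le H\}.$$
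For $h\in\mathcal B$, the map $\Psi(x)=x-\chi h\mathbf n$ sends $\Sigma_h$ to $\Gamma$ and satisfies $\|D\Psi-I\|_*\le C\iota\omega$. Let $u_0$ solve $\Delta u_0=\lambda\bar m(u_0-f_\Gamma)$ on $\mathcal X\setminus\Gamma$ with Neumann conditions.

**Lemma 3.** *For $h\in\mathcal B$, the equation $\Delta u=\lambda(mu-y)$ on $\mathcal X\setminus\Sigma_h$, with Neumann conditions on $\partial\mathcal X$ and both sides of $\Sigma_h$, has a unique solution. It satisfies*
$$u-u_0\circ\Psi=\mathfrak ob,\qquad|u-f_\Gamma\circ\Psi|\le Cb,\qquad\|\nabla u\|_*\le C,\qquad|\nabla^2u|\le\mathfrak o/\ell .$$
*In the tube,*
$$|\partial_au|\le\mathfrak o\,\big(\iota+\sqrt{\lambda|e|}\big). \tag{9}$$

*Proof.* Lemma 1 with $\beta=b$ and $Q=-\nabla f_\Gamma$ gives $|u_0-f_\Gamma|\le Cb$. Hence $|\Delta u_0|\le C/b$. Local $W^{2,p}$ estimates at scale $b$ give $\|\nabla u_0\|_\infty+b^{1/2}[\nabla u_0]_{1/2}\le C$. By the Neumann condition,
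$$|\partial_au_0|\le Cb^{1/2}\sqrt{\lambda|a|}. \tag{10}$$

Change variables by $\Psi$ in the weak equation for $u_0$, and subtract it from the equation for $u$. The difference $w=u-u_0\circ\Psi$ solves the equation of Lemma 1 with $V=\lambda\bar m$ and three groups of source terms.

* The change of variables contributes $\|Q\|_*+b\|q\|_\infty\le C\iota\omega$.
* The second source is $\lambda(\bar y-\bar m\,f_\Gamma\circ\Psi)$. By (5), it is $O(\lambda r)$ plus a function $q'$ supported in $\{|a|\le3r\}$, with $|q'|+r|\nabla q'|\le C\lambda$ on each side. The field $Q=\mathbf n\int_a^{\pm3r}q'\,da'$ has divergence $-q'+O(\lambda r)$. Integration by parts turns this source into data $Q,q,q_\partial$ of size $O(\lambda r)=O(\iota^2)$.
* The noise is $\lambda(N_1-N_0u)=\lambda\operatorname{div}(\xi_1^\circ-u\xi_0^\circ)+\lambda(\xi_0^\circ\cdot\nabla u+q_1^\circ-uq_0^\circ)$. It gives data of size $\lesssim\iota\eta(1+\|w\|_\infty+\|\nabla w\|_\infty)$.

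Absorbing the last terms, we get
$$\|w\|_\infty/b+\|\nabla w\|_*\lesssim\iota(\omega+\iota).$$
The same estimate shows that the homogeneous problem has only the zero solution, so $u$ exists and is unique. Together with (10), this proves everything except the Hessian bound.

Lemma 2(i) gives $\|\Delta u\|_*\lesssim\lambda(1+\eta/\iota)=(\iota+\eta)/\ell\le H$. At scale $r^\theta/H$, the surface $\Sigma_h$ has bounded $C^{2,\theta}$ norm. The Neumann Schauder estimate at that scale, applied to $u$ minus a constant, gives $|\nabla^2u|\lesssim H$. ∎

#### Step 3: The interface

Define on $\Gamma$
$$L=-\nu\Delta_\Gamma+V,\qquad V=2k(0)f_X\tau^2/\ell^2,\qquad\mathcal N=N_1-\bar fN_0 .$$

**Lemma 4.** *There is a smooth $h\in\mathcal B$ whose solution $u$ is smooth up to both sides of $\Sigma_h$ and satisfies*
$$\nu\operatorname{div}\mathbf n_h=\big[\,|\nabla u|^2+g(\cdot,u)\big]\quad\text{on }\Sigma_h. \tag{11}$$
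*Moreover,*
$$\|h+2\lambda L^{-1}(\tau\mathcal N)\|_\infty\lesssim r(b+\omega^2). \tag{12}$$

*Proof.* Let $\bar u=(u^++u^-)/2$, and regard functions on $\Sigma_h$ as functions of $z$. Equation (11) reads $Lh=\mathcal F(h)$, where
$$\mathcal F(h)=-\nu(\Delta_\Gamma h+\operatorname{div}\mathbf n_h)+[|\nabla u|^2]+Vh-2\lambda[u](y-\bar um).$$
Introduce the negative norm
$$|F|_-=\inf\{\|Q\|_*/\ell+\|q\|_\infty:F=\operatorname{div}_\Gamma Q+q\}.$$
Lemma 1 and the product rule give
$$\|L^{-1}F\|_\infty+\ell\|\nabla L^{-1}F\|_*\lesssim\ell^2|F|_-,\qquad|\zeta F|_-\le C(\|\zeta\|_\infty+\ell\|\nabla\zeta\|_\infty)|F|_- . \tag{13}$$

*Geometry.* The expression $\Delta_\Gamma h+\operatorname{div}\mathbf n_h$ is affine in $\nabla^2h$, with coefficient $O(|h|+|\nabla h|^2)$. Otherwise it depends smoothly on the bounded quantities $\Pi,h,\nabla h,h\nabla\Pi$. Its $*$-norm is therefore at most
$$C+C(r\omega+\iota^2\omega^2)H\le C(1+\lambda\omega^2).$$
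Also $\|[|\nabla u|^2]\|_*\le C=C\lambda b^2$.

*Signal.* By Lemma 3, $[u]-\tau$ and $\bar u-\bar f$ are $O(b)$ and have bounded gradients. So (6) gives
$$Vh-2\lambda[u](\bar y-\bar u\bar m)=O(\lambda(b+\omega^2)).$$

*Noise.* Lemma 2(iii) gives $|N(\cdot,0)|_-\lesssim\eta$ and
$$(JN)(z,h(z))=\operatorname{div}_\Gamma\{\Xi(z,h(z))\}-\partial_a\Xi\cdot\nabla h+q^\Gamma(z,h(z)).$$
Here $\|\Xi(\cdot,h)-\Xi(\cdot,0)\|_*\lesssim\ell\eta\omega$. Both $\partial_a\Xi\cdot\nabla h$ and $q^\Gamma(\cdot,h)-q^\Gamma(\cdot,0)$ are $\lesssim\eta\omega$. Removing $J$ by (13), we obtain $|N(\cdot,h)-N(\cdot,0)|_-\lesssim\eta\omega$. Since $\ell\le b$, replacing $[u]$ and $\bar u$ by $\tau$ and $\bar f$ in the noise term costs $\lesssim\lambda b\eta$.

Altogether,
$$|\mathcal F(h)+2\lambda\tau\mathcal N|_-\lesssim\lambda(b+\omega^2),\qquad|\tau\mathcal N|_-\lesssim\eta. \tag{14}$$
Thus $h'=L^{-1}\mathcal F(h)$ satisfies $\|h'\|_\infty+\ell\|\nabla h'\|_*\lesssim r(b+\eta)$. Lemma 2(i) gives $\|\mathcal F(h)\|_*\lesssim(\iota+\eta)/\ell$. The Schauder estimate at scale $\ell$ gives the same bound for $\|\nabla^2h'\|_*$. By the choice of $\omega$, $H$ and $\theta$, it follows that $h'\in\mathcal B$.

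The set $\mathcal B$ is convex and compact in $C^2(\Gamma)$. If $h_j\to h$ in $\mathcal B$, the bounds and uniqueness in Lemma 3 show that $\mathcal F(h_j)\to\mathcal F(h)$ uniformly. Hence $h\mapsto h'$ is continuous, and Schauder's theorem gives a fixed point. Estimate (12) follows from (13) and (14). Since $m$, $y$ and $\Gamma$ are smooth, alternating elliptic regularity for $u$ and for (11) gives smoothness. ∎

Fix this pair $(h,u)$ and write $\Sigma=\Sigma_h$.

#### Step 4: A criterion for exactness

The next lemma is the calibration principle of Alberti et al. (2003), written in terms of a potential. Subscripts $t$ denote partial derivatives.

**Lemma 5.** *Let $\varphi:\overline{\mathcal X}\times\mathbb R\to\mathbb R^d$ and $\varphi_t$ be Lipschitz, and $C^1$ off $\Sigma\times\mathbb R$. Suppose that:*

*(a) $\varphi$ is tangent to $\partial\mathcal X$, and $\varphi_t(x,u(x))=2\nabla u(x)$;*

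*(b) $\varphi(x,u^+)-\varphi(x,u^-)=\nu\mathbf n_h$ on $\Sigma$;*

*(c) each set $\varphi(x,\mathbb R)$ has diameter at most $\nu$.*

*Put $G=g-\frac14|\varphi_t|^2-\operatorname{div}_x\varphi$. If $E(v)<\infty$, then $-D_tv=\mu_x(dt)\,dx$ for probability measures $\mu_x$, and*
$$E(v)-\mathrm{MS}(u)\ge\iint\big(G(x,t)-G(x,u(x))\big)\,\mu_x(dt)\,dx. \tag{15}$$

*Proof.* Any nonnegative continuous function may be added to $p^t$. Finite energy therefore forces $D_tv\le0$, which gives the measures $\mu_x$.

By (c), the field $p=(\varphi_t,\frac14|\varphi_t|^2-g)$ lies in $\mathcal K$. Integrate by parts in $x$ and then in $t$. Tangency removes the boundary terms and yields
$$\int\varphi_t\cdot D_xv=-\iint\operatorname{div}_x\varphi\,d\mu_x\,dx .$$
Hence $E(v)\ge\iint G\,d\mu_x\,dx$. By (a),
$$G(x,u)=g(x,u)+|\nabla u|^2-\operatorname{div}\{\varphi(x,u(x))\}\quad\text{off }\Sigma .$$
The divergence theorem and (b) give $\int G(x,u)\,dx=\mathrm{MS}(u)$. ∎

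#### Step 5: Construction of the calibration

Until Step 7 we restrict to $|t|\le1+\log n$. We call $\{|e|\le2r\}$ the *layer*, and abbreviate $F(x,U(x))$ to $F(U)$.

*Correctors.* Let $\chi_1(a)$ equal $1$ for $|a|\le6a_1$ and vanish for $|a|\ge7a_1$. For $j=0,1$, put $\xi_j=\chi_1\Xi_j^\sharp+(1-\chi_1)\xi_j^\circ$. Define
$$\tilde m=m-\operatorname{div}\xi_0,\qquad\tilde y=y-\operatorname{div}\xi_1,$$
$$\Phi=\lambda(\xi_0t^2-2\xi_1t),\qquad\tilde g=g-\operatorname{div}_x\Phi=\lambda(\tilde mt^2-2\tilde yt).$$
By (4) and Lemma 2,
$$\tilde m-\bar m=\mathfrak o,\qquad\tilde y-\bar y=\mathfrak o,\qquad\lambda\xi_j=\mathfrak o\iota. \tag{16}$$
For $|a|\le6a_1$, these bounds survive one or two applications of $r\partial_a$, and $\xi_j\cdot\mathbf n=0$.

*Two sheets.* Put $R=2\nabla u-\Phi_t(u)$. The equation for $u$ says that
$$\operatorname{div}R=\tilde g_t(u)-2\lambda\xi_0\cdot\nabla u. \tag{17}$$
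In the collar, let $(U^\pm,R^\pm)$ equal $(u,R)$ on the side $\pm e>0$, which we call the sheet's *own side*. We extend each sheet to the other side by the reflection method of Hestenes (1941). With $\pi_j(x)=x-(1+j)e\mathbf n$, set
$$U^\pm=3u\circ\pi_1-2u\circ\pi_2,\qquad R^\pm=\chi\,(3\pi_1^*R-2\pi_2^*R),\qquad\pi^*R:=\operatorname{adj}(D\pi)\,R\circ\pi .$$
We have $e\circ\pi_j=-je$ and $\det D\pi_j=-j\,(J\circ\pi_j)/J$. It follows that
$$\operatorname{div}\pi_j^*R=\det D\pi_j\,(\operatorname{div}R)\circ\pi_j,\qquad\nabla e\cdot\pi_j^*R=\frac{J\circ\pi_j}{J}\,(\nabla e\cdot R)\circ\pi_j. \tag{18}$$
On $\Sigma$ we have $D\pi_j=I-(1+j)\mathbf n\otimes\nabla e$ and $\operatorname{adj}D\pi_j=-jI+(1+j)\mathbf n\otimes\nabla e$. Therefore $U^\pm$, $\nabla U^\pm$, $R^\pm$ and $\operatorname{div}R^\pm$ are continuous across $\Sigma$. For small $a_1$, we have $U^+-U^-\ge c$.

Put
$$P^\pm=\tfrac12\big(R^\pm+\Phi_t(U^\pm)\big),\qquad D^\pm=\tilde g_t(U^\pm)-2\lambda\xi_0\cdot\nabla U^\pm-\operatorname{div}R^\pm .$$
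On a sheet's own side, $P^\pm=\nabla U^\pm$ and $D^\pm=0$.

The matrices $D\pi_j$ and their $a$-derivatives are bounded. By Lemma 3 and (16), the fields $\nabla U^\pm,R^\pm,P^\pm$ are bounded, and
$$|\partial_a\nabla U^\pm|+|\partial_aP^\pm|\le\mathfrak o/\ell,\qquad|\mathbf n\cdot P^\pm|\le\mathfrak o\big(\iota+\sqrt{\lambda|e|}\big). \tag{19}$$
The second bound uses (9), (18) and $\nabla e=\mathbf n+O(\iota\omega)$.

The right side of (17) is $O(\lambda)$, and its $a$-derivative is $O(\lambda/r)$ near $\Sigma$. Off the layer it is $\mathfrak o\lambda$, by (5), (16) and Lemma 3. Using (18), we conclude that
$$\begin{aligned}&\operatorname{div}R^\pm=O(\lambda),\quad|D^\pm|\le C\lambda|e|/r,\quad|P^\pm-\nabla U^\pm|\le|e|/\ell&&\text{in the layer},\\&\operatorname{div}R^\pm=\mathfrak o\lambda&&\text{off the layer}.\end{aligned} \tag{20}$$

*An extension of the normal.* On $\Sigma$, write $\mathbf n_h=T_0+\sqrt{1-|T_0|^2}\,\mathbf n$ with $T_0\perp\mathbf n$. Put $[\Phi]=\Phi(U^+)-\Phi(U^-)$. Let $B$ be the tangent field on $\Gamma$, independent of $a$, such that $B^\sharp=\nu T_0-[\Phi]$ on $\Sigma$.

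The field $T=(B^\sharp+[\Phi])/\nu$ extends $T_0$ and is orthogonal to $\mathbf n$. It satisfies $r^j|\partial_a^jT|\le\mathfrak o\iota$ for $j\le2$. Define
$$S(e)=\tfrac12\tanh\Big(\frac{\iota^2}{\log n}\big(\sqrt{1+e^2/r^2}-1\big)\Big),$$
$$W=\chi\Big(B^\sharp+\nu\big(\sqrt{1-|T|^2}-S\big)\mathbf n\Big),\qquad Z=(W+[\Phi])/\nu .$$
The function $S$ is comparable to $\min\{e^2/\ell^2,\ \lambda|e|,\ \log n\}/\log n$. It satisfies $|S'|+r|S''|\le C\lambda/\log n$. We have $Z=\mathbf n_h$ on $\Sigma$, and we claim that in the collar
$$|Z|^2\le1-S,\qquad|Z\cdot P^\pm|^2\le CS. \tag{21}$$

Where $\chi=1$, the first bound follows from $|Z|^2=1-2S\sqrt{1-|T|^2}+S^2$. Where $\chi<1$, it follows from $1/3\le S\le1/2$ and $|Z|\le1-S+\mathfrak o$.

For the second bound, $Z\cdot P^\pm$ vanishes on $\Sigma$ by the Neumann condition, and its $a$-derivative is $\mathfrak o/\ell$. This covers $|e|\le r$. For $|e|\ge r$ we have $\iota^2\le\lambda|e|$, so (19) gives $|Z\cdot P^\pm|^2\le\min\{\mathfrak o\lambda|e|,C\}\le CS$.

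*The gap between the sheets.* Put
$$\Theta^\pm=\tilde g(U^\pm)+|\nabla U^\pm|^2-\Phi_t(U^\pm)\cdot\nabla U^\pm\mp\tfrac12\operatorname{div}W,\qquad\Lambda=\Theta^--\Theta^+ .$$
The chain rule gives $\Lambda=\nu\operatorname{div}Z-[\,|\nabla U|^2+g(U)]$. Since $|Z|$ is maximal on $\Sigma$, we have $\operatorname{div}Z=\operatorname{div}\mathbf n_h$ there. By (11), $\Lambda=0$ on $\Sigma$.

Where $\chi=1$,
$$\operatorname{div}W=J^{-1}\operatorname{div}_\Gamma B+\nu(\partial_a+\operatorname{div}\mathbf n)\big(\sqrt{1-|T|^2}-S\big).$$
Since $\iota^2/r=\lambda$, the second term is $o(\lambda)$ and its $a$-derivative is $o(\lambda/r)$. Next,
$$\tilde g(U^-)-\tilde g(U^+)=\lambda[U]\big(2\tilde y-(U^++U^-)\tilde m\big),$$
which is $\mathfrak o\lambda$ on $\Sigma$ by (6). The identity $\Lambda|_\Sigma=0$ therefore forces $\operatorname{div}_\Gamma B=o(\lambda)$. As $B$ does not depend on $a$,
$$\operatorname{div}W=o(\lambda)\text{ everywhere},\qquad\partial_a\operatorname{div}W=o(\lambda/r)\text{ in the layer}. \tag{22}$$
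Combining (6), (16), (19) and (22), we find in the layer
$$\partial_a\Lambda=\frac\lambda r\big(2f_X\tau^2k(a/r)+o(1)\big).$$
Integrate from $\Sigma$, using $k\ge0$, $k(0)>0$ and $h/r\to0$. This gives
$$\operatorname{sign}(e)\,\Lambda\ge c\lambda|e|/r\quad\text{in the layer}. \tag{23}$$

*The potential.* Let $A=-\iota^2(\log n)\,\chi\tanh(a/r)\,\mathbf n$. This field will rule out intermediate values in the layer. It satisfies
$$A=\mathfrak o,\qquad-\operatorname{div}A\ge-1\text{ everywhere},\qquad-\operatorname{div}A\ge c\lambda\log n\text{ in the layer}. \tag{24}$$
For a small constant $\delta$, put $\psi(s)=(1-s^2/\delta^2)_+^3$. For $|s|\le\delta$ we have $s^2/\delta^2\le1-\psi\le3s^2/\delta^2$. Let $s_\pm=t-U^\pm$. The two *windows* $\{|s_\pm|\le\delta\}$ are disjoint. In the collar define
$$\varphi=\Phi+\sum_\pm\psi(s_\pm)\big(\pm\tfrac12W+s_\pm R^\pm\big)+\Big(1-\sum_\pm\psi(s_\pm)\Big)A .$$
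Off the collar define $\varphi=\Phi+\psi(t-u)(t-u)R$. The two definitions match, and $\varphi$ has the regularity required in Lemma 5. Conditions (a) and (b) hold by construction.

#### Step 6: Verification

*Condition (c).* In the collar let $\bar\Phi=(\Phi(U^+)+\Phi(U^-))/2$. In a window, dropping the sheet index, Taylor's formula for the quadratic $\Phi$ gives
$$\varphi-\bar\Phi=\psi\,\big(\pm\tfrac\nu2Z+2sP\big)+\mathfrak o\,(1-\psi).$$
By (21),
$$|Z\pm4sP/\nu|^2\le1-S+C|s|\sqrt S+Cs^2\le1+Cs^2,$$
with constants independent of $\delta$. Hence
$$|\varphi-\bar\Phi|\le\tfrac\nu2\big(\psi+(C\delta^2+\mathfrak o)(1-\psi)\big)\le\tfrac\nu2$$
for small $\delta$. Outside the windows, $\varphi-\bar\Phi=\mathfrak o$. Off the collar, $|\varphi|\le C\delta+\mathfrak o\le\nu/2$. This proves (c). We now fix $\delta$.

*The minimum of $G$.* We claim that, for $x\notin\Sigma$,
$$G(x,t)-G(x,u)\ge c\lambda\min\{\operatorname{dist}(x,\Sigma)/r,1\}\min\{(t-u)^2,1\}. \tag{25}$$
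In a window,
$$\operatorname{div}_x(\varphi-\Phi)=\psi\big(\pm\tfrac12\operatorname{div}W+s\operatorname{div}R\big)+(1-\psi)\operatorname{div}A-(\varphi_t-\Phi_t)\cdot\nabla U .$$
Expanding $\tilde g$ and $\Phi_t$ at $U$ and completing the square gives
$$G=\Theta+sD+\lambda\tilde ms^2+(1-\psi)\big\{\pm\tfrac12\operatorname{div}W+s\operatorname{div}R-\operatorname{div}A\big\}-\big|\tfrac12\varphi_t-\nabla U\big|^2. \tag{26}$$
Here $\frac12\varphi_t=P+O(|s|)$. Off the collar the same formula holds with $W=A=0$. By (20), (22) and (24), the term in braces is at least $-o(\lambda)$ everywhere, and at least $c\lambda\log n$ in the layer. There are four cases.

1. *$|t-u|\le\delta$.* Here $D=0$, $P=\nabla U$ and $\Theta=G(x,u)$. So (26) gives $G-G(x,u)\ge c\lambda s^2$.

2. *$x$ is in the layer and $t$ is in the other window.* By (20) and (26),
$$G-\Theta\ge c\lambda(\log n)s^2-C\lambda|s||e|/r-2e^2/\ell^2\ge-o(\lambda|e|/r).$$
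By (23), $\Theta-G(x,u)=\operatorname{sign}(e)\Lambda\ge c\lambda|e|/r$.

3. *$x$ is in the layer and $t$ is in neither window.* Then $G=\tilde g-\frac14|\Phi_t|^2-\operatorname{div}A\ge c\lambda\log n-C\lambda$, whereas $G(x,u)=O(\lambda)$.

4. *$x$ is off the layer and $|t-u|>\delta$.* By (20), (22) and (24), $G\ge\tilde g-o(\lambda)$ and $G(x,u)=\tilde g(u)+o(\lambda)$. Since $\tilde g_t(u)=\mathfrak o\lambda$, we have $\tilde g-\tilde g(u)\ge c\lambda\delta^2$.

As $|e|\ge\operatorname{dist}(x,\Sigma)$, these cases prove (25).

#### Step 7: Putting everything together

Choose a smooth function $t'(t)$ with derivative in $[0,1]$, equal to $t$ for $|t|\le\log n$ and bounded in absolute value by $1+\log n$. Replace $\varphi(x,t)$ by $\varphi(x,t'(t))$. Conditions (a)–(c) are preserved. Since $|Y_i|\le\log n$, we have $g(x,t)\ge g(x,t')$. The new $G(x,t)$ is thus at least the old $G(x,t')$, and (25) holds for all $t$.

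By (15) and (25), $E(v)\ge\mathrm{MS}(u)$, with equality only if $v=\mathbb 1_u$. On the other hand, $E(\mathbb 1_w)\le\mathrm{MS}(w)$ for bounded $w\in SBV$ (Alberti et al., 2003, Lemma 3.2). So $\mathbb 1_u$ is the unique solution of (2), and $u$ is the unique bounded minimizer of (1). Truncation at $\pm\log n$ does not increase (1), and $|u|<\log n$, so unbounded competitors are excluded as well. This proves (i) with $\hat u=u$.

Part (iii) follows from (15) and (25), because $u_v(x)$ is a median of $\mu_x$.

For (ii), consider the normal segment of $S_f$ of half-length $r$ through $z$. Along it, $e$ has derivative $1+o(1)$ and changes sign. The segment therefore meets $\Sigma$ exactly once, and these segments cover $\Sigma$. If $z'$ is the projection of $z$ onto $\Gamma$, then
$$\hat h(z)=h(z')+O(rb^2+r\omega^2). \tag{27}$$
The stated bounds follow from $h\in\mathcal B$ and Lemma 3, since $\kappa$ is arbitrary. ∎

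### B.2 Proof of Theorem 2

Let $\mathcal G$ be the Green function of $L$. For $z\in\Gamma$ put
$$I_z(x,Y)=-2\lambda\int_\Gamma\mathcal G(z,z')\tau(z')K_r(z'-x)\big(Y-\bar f(z')\big)dz',$$
$$\bar I_z(x)=\lambda\int_\Gamma\mathcal G(z,z')K_r(z'-x)\,dz' .$$
Then $|I_z|\le C\bar I_z(1+|Y|)$ and $\operatorname{Var}(I_z\mid X)\ge c\bar I_z^2$. By (6), $\mathbb EI_z=O(rb^2)$. Define
$$V_{iz}=\frac{I_z(X_i,Y_i)-\mathbb EI_z}{\sqrt n\,\rho_n}.$$
By (12) and Assumption 4, uniformly in $z$,
$$h(z)/\rho_n=n^{-1/2}\sum_iV_{iz}+\mathfrak o. \tag{28}$$

We first record bounds that hold in every dimension. Let $\mathcal Y$ be the radial Green function of $1-\Delta$ on $\mathbb R^{d-1}$. Compare $V$ with constant multiples of $\ell^{-2}$, and integrate the two-sided Gaussian bounds for the heat kernel of $\Gamma$ (Li and Yau, 1986). This gives
$$\mathcal G(z,z')\le C\ell^{3-d}\mathcal Y(c|z-z'|/\ell), \tag{29}$$
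with a lower bound of the same order for $|z-z'|\le\ell$.

The function $\bar I_z$ is supported in $\{|a|\le r\}$. It is at most $C\lambda/r$ times an average of $\mathcal G(z,\cdot)$ at scale $r$. For $|a|\le cr$ it is at least $c\lambda/r$ times such an average. Therefore $\sup\bar I_z\lesssim\iota r^{1-d}=nr\eta^2$, and
$$\int\bar I_z^2\asymp r\ell^{1-d}\int_{|w|>\iota}\mathcal Y(|w|)^2dw .$$
The last integral has order $1$ for $d\le4$, order $\log(1/\iota)$ for $d=5$, and order $\iota^{5-d}$ for $d\ge6$. By the definition of $\rho_n$ and Assumption 4,
$$c\le\mathbb EV_{iz}^2\le C\log n,\qquad|V_{iz}|\le n^{1/2-c}(1+|Y_i|),\qquad\mathbb E|V_{iz}|^{2+j}\le n^{j(1/2-c)}\quad(j=1,2). \tag{30}$$

Now let $d\le4$ and rescale $\Gamma$ by $1/\ell$ about $z_0$. By (29) and elliptic compactness, $\ell^{d-3}\mathcal G$ converges locally uniformly off the diagonal to the unique decaying Green function $\mathcal G_\infty$ of $-\nu\Delta+2k(0)f_X\tau^2$. Since $\mathcal Y\in L^2(\mathbb R^{d-1})$, the convergence also holds in $L^2$.

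Tangential averaging at the rescaled width $\iota\to0$ does not affect this limit. In the normal direction, $K_r$ contributes the factor $r^{-1}k(a/r)$. On either side of $S_f$, $\mathbb E[(Y-\bar f)^2\mid X]\to\sigma^2+\tau^2/4$. Finally, $\lambda^2\ell^{5-d}/r=n\rho_n^2$. The covariance of $V_{iz}$ at rescaled positions $w,w'$ therefore converges to
$$\tau^2\|k\|_2^2f_X(4\sigma^2+\tau^2)\,(\mathcal G_\infty*\mathcal G_\infty)(w-w'),$$
which is the covariance of $\mathbb H$. Lyapunov's condition follows from (30). Equations (27) and (28) complete the proof. ∎

### B.3 Proof of Proposition 1

Choose the extensions $f^\pm$ to be $C^1$. By Lemma 3, it suffices to prove the expansion for $[u_0]-\tau$ on $\Gamma$.

Let $z_n\in\Gamma$ converge to $z\in S_f$. On each side of $\Gamma$, the functions $(u_0-f_\Gamma)(z_n+b\,\cdot)/b$ are bounded and uniformly Lipschitz. Any limit $w$ solves $\Delta w=f_X(z)w$ in a half-space, with $\partial_aw=-\partial_{\mathbf n_f}f^\pm(z)$ on its boundary. The only bounded solution is
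$$w=\pm\frac{\partial_{\mathbf n_f}f^\pm(z)}{\sqrt{f_X(z)}}\exp\big(-\sqrt{f_X(z)}\,|a|\big).$$
Subtract the two traces at $a=0$. Since the sequence $z_n$ was arbitrary, the convergence is uniform. ∎

### B.4 Proof of Theorem 3

We use three results about centered vectors in $\mathbb R^p$ whose average coordinate variances are at least $c$.

* **Central limit theorem** (Chernozhukov et al., 2017, Proposition 2.1). Let $V_1,\dots,V_n$ be independent. Suppose that $n^{-1}\sum_i\mathbb E|V_{iz}|^{2+j}\le B_n^j$ for $j=1,2$, and that $\mathbb E\exp(|V_{iz}|/B_n)\le2$. The rectangle probabilities of $n^{-1/2}\sum_iV_i$ and of the Gaussian vector with the same covariance differ by at most $C(B_n^2\log^7(pn)/n)^{1/6}$.
* **Comparison** (Chernozhukov et al., 2022). If two Gaussian covariance matrices differ entrywise by at most $\Delta$, their rectangle probabilities differ by at most $C(\Delta\log^2p)^{1/2}$.
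* **Nazarov's inequality** (Chernozhukov et al., 2017, Lemma A.1). The largest absolute coordinate of a Gaussian vector lies in any given interval of length $t$ with probability at most $Ct\sqrt{\log p}$.

The weights $M_i$ are bounded, independent of the data and have mean one. So Lemma 2 holds for the weighted sample, and hence so does the rest of Appendix B.1. With probability tending to one, $\hat S^*=\Sigma_{h^*}$ for some $h^*\in\mathcal B$. Subtracting the two expansions (12), and using $\mathbb EI_z=\mathfrak o\rho_n$, gives
$$(h^*-h)(z)/\rho_n=n^{-1/2}\sum_i(M_i-1)V_{iz}+\mathfrak o .$$

Since $|\nabla e|\le1+\mathfrak o$, any $h_1,h_2\in\mathcal B$ satisfy $d_H(\Sigma_{h_1},\Sigma_{h_2})=(1+\mathfrak o)\|h_1-h_2\|_\infty$. Also $d_H(\Gamma,S_f)=\mathfrak o\rho_n$. Elements of $\mathcal B$ are uniformly Lipschitz, so suprema may be replaced by maxima over a net of polynomial size. By (30) and Bernstein's inequality, the maxima below are at most a power of $\log n$ with probability tending to one. Therefore
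$$\frac{d_H(\hat S,S_f)}{\rho_n}=\max_z\Big|n^{-1/2}\sum_iV_{iz}\Big|+\mathfrak o,\qquad\frac{d_H(\hat S^*,\hat S)}{\rho_n}=\max_z\Big|n^{-1/2}\sum_i(M_i-1)V_{iz}\Big|+\mathfrak o. \tag{31}$$
By Markov's inequality, the conditional probability that (31) fails, given the data, tends to zero in probability.

Let $F_n$ be the distribution function of the largest absolute coordinate of a centered Gaussian vector with the covariance of $(V_{1z})_z$. By (30), the central limit theorem applies with $B_n=n^{1/2-c'}$. The distribution function of the first maximum in (31) is thus uniformly within $\mathfrak o$ of $F_n$.

After truncating $|Y_i|$ at $\log n$, Bernstein's inequality and (30) give
$$\max_{z,z'}\Big|n^{-1}\sum_iV_{iz}V_{iz'}-\mathbb EV_{1z}V_{1z'}\Big|=\mathfrak o,\qquad\max_{i,z}|V_{iz}|\le n^{1/2-c'}$$
with probability tending to one. On this event the central limit theorem applies conditionally to the vectors $((M_i-1)V_{iz})_z$, with $B_n=n^{1/2-c'/2}$. By Gaussian comparison, the conditional distribution function of the second maximum is also uniformly within $\mathfrak o$ of $F_n$. Nazarov's inequality removes the remainders in (31).

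Fix a small $\alpha'>0$. With probability tending to one, $\hat q/\rho_n$ lies between the $(1-\alpha-\alpha')$- and $(1-\alpha+\alpha')$-quantiles of the continuous distribution $F_n$. The coverage probability is therefore within $\alpha'+o(1)$ of $1-\alpha$. These quantiles are $O(\log n)$ by (30). Letting $\alpha'\downarrow0$ completes the proof. ∎
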